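\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Impagliazzo-Kabanets Bound\\
for Bounded Real-Valued Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on work of \citet{ik2010}, \citet{ms2019} proved the
Chernoff-Hoeffding bound for dependent random variables whose product
moments are bounded by products of constants, and whose values lie in
intervals of a common length with nonpositive left endpoints. Their proof
uses two layers of auxiliary randomness, four lemmas, and an optimization.

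We derive the same theorem from one chain of four inequalities. The only
tool is the inequality of arithmetic and geometric means, and there is no
parameter to optimize. The chain also allows positive left endpoints up
to an explicit threshold. For $[0,1]$-valued variables, it yields a
self-contained analysis of the accompanying randomized algorithm, with a
better guarantee.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An average of many independent bounded random variables is rarely far
from its mean. The \emph{concentration bounds} of \citet{chernoff1952}
and \citet{hoeffding1963} show that a fixed deviation is exponentially
unlikely, at a rate given by a relative entropy. Independence is often
unavailable in applications, and it has long been known that upper bounds
on the \emph{product moments} can take its place; see \citet{sss1995},
\citet{ps1997}, \citet{ll2014}, the survey by \citet{mulzer2018}, and the
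recent work of \citet{ssv2026}.

\citet{ik2010} gave this principle an algorithmic form: if a sum of
Boolean variables is large too often, then a set of variables with a large
product moment can be found by random sampling. For bounded real-valued
variables, their tail bound loses a constant factor. \citet{ms2019}
removed this factor and extended the algorithm to $[0,1]$-valued
variables. To do so, they round the variables at random, multiply a random
subset of the resulting bits, estimate the expected product from both
sides, and optimize the sampling rate.

Here, we prove their theorem, in full generality, by evaluating one
explicit product of affine functions at the random variables and at the
constants that bound their moments. The affine function interpolates the
likelihood ratio of two coins, so the relative entropy appears by its very
definition. The individual ingredients are known, and we credit them in
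Section~\ref{sec:main}. Our contribution is to arrange them so that
nothing else is needed. Section~\ref{sec:alg} shows that the shorter proof
is still constructive.

\section{The Impagliazzo-Kabanets Bound for Real-Valued Variables}
\label{sec:main}

Theorem~\ref{thm:main} below is Theorem~2.1 of \citet{ms2019}. Apart from
their proof, there is a route through exponential moments. They point out
that the theorem is a simple adaptation of the Chernoff-Hoeffding bound,
referring to \citet[Computation~(4.6)]{shenkman2018}, which we know only
through their account. The exponential moment method carries a free
parameter, minimizes over it, and rewrites the minimum as a relative
entropy \citep[Sections~3.1 and~5.1]{mulzer2018}. At the largest admissible
deviation, the minimum is not attained, and a limit or a separate argument
is required. Our proof needs none of these steps. The short arguments with
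elementary symmetric polynomials \citep{sss1995, ll2014, ssv2026} treat
Boolean or $[0,1]$-valued variables, and they leave a degree to be chosen
and a ratio of binomial coefficients to be estimated.

We borrow the following ideas. The weights $u$ and $v$ below come from the
likelihood ratio method of \citet{chen2013} and from the encoding argument
for independent bits in \citet[Section~3.4]{mulzer2018}. Our two uses of
the am-gm-inequality correspond to the two convexity steps of
\citet{hoeffding1963}; indeed, our first product is his optimal
exponential, rescaled. Applying moment bounds term by term goes back at
least to \citet{sss1995} and \citet{ps1997}. Finally, our second product is
the wealth of a gambler in the sense of \citet{kelly1956}, and its
comparison with the relative entropy appears in
\citet[Proposition~1]{oj2021}.

Throughout, $[n] := \{1, \dots, n\}$, and
\[
D(q \,\|\, p) := q \ln\frac{q}{p} + (1 - q)\ln\frac{1 - q}{1 - p},
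\qquad p, q \in [0, 1],
\]
where a summand with prefactor $0$ vanishes and $\ln(x/0) = \infty$, for
$x > 0$. We set $0^0 := 1$. The \emph{am-gm-inequality} states that
$\prod_j y_j^{w_j} \leq \sum_j w_j y_j$, for $y_j, w_j \geq 0$ with
$\sum_j w_j = 1$.

\begin{theorem}\label{thm:main}
Let $a_1, \dots, a_n \leq 0$, $b > 0$, and $c_1, \dots, c_n$ be real
numbers. Let $X_1, \dots, X_n$ be random variables with
$X_i \in [a_i, a_i + b]$ almost surely, for $i \in [n]$, and with
\begin{equation}\label{eq:moments}
\IE\Big[\prod_{i \in S} X_i\Big] \leq \prod_{i \in S} c_i,
\qquad \text{for all } S \subseteq [n].
\end{equation}
Write $X$ for the sum of the $X_i$, and $a$ and $c$ for the averages of the
$a_i$ and of the $c_i$. Then every $t \in [0, b + a - c]$ satisfies
\begin{equation}\label{eq:bound}
\IP\big(X \geq (c + t)n\big) \leq e^{-D(q \,\|\, p)n},
\qquad \text{where } p := \frac{c - a}{b}
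\text{ and } q := \frac{c - a + t}{b}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:positive}
For a given $t \in [0, b + a - c]$, the assumption $a_i \leq 0$ can be
weakened to
\begin{equation}\label{eq:threshold}
t a_i \leq (c - a)(b + a - c - t), \qquad \text{for all } i \in [n],
\end{equation}
with no change to \eqref{eq:moments}; compare \citet[Remark~2.2]{ms2019},
where positive $a_i$ come with a stronger dependence condition.
\end{remark}

The idea is to compare a coin of bias $q$ with a coin of bias $p$. Their
likelihood ratio takes two values. Its arithmetic mean under the $p$-coin
is $1$, and its geometric mean under the $q$-coin is $e^{D(q \,\|\, p)}$.
These two means give the two ends of our chain.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $Z_i := (X_i - a_i)/b \in [0, 1]$ and $p_i := (c_i - a_i)/b$. The $p_i$
have average $p$, and $p_i \geq \IE[Z_i] \geq 0$, by \eqref{eq:moments}.
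The event in \eqref{eq:bound} is $A := \{\sum_i Z_i \geq qn\}$. Suppose
that $0 < p < q$, and define
\[
u := \frac{q}{p}, \qquad v := \frac{1 - q}{1 - p}, \qquad
\ell(z) := uz + v(1 - z).
\]
Then $u \geq 1 \geq v \geq 0$ and $u^q v^{1 - q} = e^{D(q \,\|\, p)}$.
Since $a_i \leq 0$, both coefficients of
$\ell(Z_i) = v + (u - v)(X_i - a_i)/b$, as an affine function of $X_i$, are
nonnegative. Hence,
\begin{align*}
e^{D(q \,\|\, p)n}\,\IP(A)
&\leq \IE\Big[\prod_{i = 1}^n u^{Z_i} v^{1 - Z_i}\Big]
&& \text{(on $A$, the product is at least $u^{qn} v^{(1 - q)n}$)}\\
&\leq \IE\Big[\prod_{i = 1}^n \ell(Z_i)\Big]
&& \text{(am-gm with weights $Z_i$ and $1 - Z_i$)}\\
&\leq \prod_{i = 1}^n \ell(p_i)
&& \text{(expand in the $X_i$, apply \eqref{eq:moments} to each term)}\\
&\leq \ell(p)^n = 1
&& \text{(am-gm for the numbers $\ell(p_i) \geq 0$).}
\end{align*}
The remaining cases are trivial: if $q = p$, the bound is $1$, and if
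$0 = p < q$, all $Z_i$ vanish almost surely, so $\IP(A) = 0$.
\end{proof}

To verify Remark~\ref{rem:positive}, note that $a_i \leq 0$ served only to
ensure $v - (u - v)a_i/b \geq 0$. Multiplying this inequality by
$b^2 p(1 - p)$ turns it into \eqref{eq:threshold}.

This gain comes from expanding directly in the $X_i$.
\citet[Lemma~2.3]{ms2019} first transfer \eqref{eq:moments} to the $Z_i$,
which can fail for $a_i > 0$. For example, let $n = 2$, $a_i = 1$, $b = 4$,
and $c_i = 3$, and let $X_1 = X_2$ be $5$ with probability $1/3$ and $1$
otherwise. Then $\IE[X_i] = 7/3$ and $\IE[X_1 X_2] = 9$, so
\eqref{eq:moments} holds, but $\IE[Z_1 Z_2] = 1/3 > 1/4 = p_1 p_2$.
Remark~\ref{rem:positive} still gives \eqref{eq:bound} for $t \leq 4/3$.
Some restriction is necessary, since for $t = 2$ the bound would read
$1/3 \leq 1/4$.

\section{Algorithmic Consequences}
\label{sec:alg}

We now recover Theorem~3.1 of \citet{ms2019}, which extends Theorem~4.1 of
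\citet{ik2010}, and we improve its gap of $\Omega(\alpha^{4/(ct)})$ to
$\alpha^{1/(2ct)}/4$. The strategy of testing random subsets is due to
Impagliazzo and Kabanets. Operations on real numbers, including powers and
logarithms, and tosses of biased coins are counted at unit cost.

\begin{theorem}\label{thm:alg}
Let $X_1, \dots, X_n$ be $[0, 1]$-valued random variables with sum $X$.
Suppose that $0 < c < 1$, $0 < t \leq 1 - c$, and
$\alpha \geq e^{-D(c + t \,\|\, c)n}$ satisfy
\[
\IP\big(X \geq (c + t)n\big) > 2\alpha.
\]
There is a randomized algorithm that, given only $n, c, t, \alpha$ and
independent samples of $(X_1, \dots, X_n)$, takes time
$O(n^4 \alpha^{-2/(ct)})$ and returns, with probability at least $1 - 2/n$,
a set $S \subseteq [n]$ with
\[
\IE\Big[\prod_{i \in S} X_i\Big] > c^{|S|} + \frac{1}{4}\,\alpha^{1/(2ct)}.
\]
\end{theorem}

\begin{proof}
Define $u$ and $v$ as before, with $p = c$ and $q = c + t$. Write
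\[
D := D(q \,\|\, p), \qquad
\theta := \frac{\ln(1/\alpha)}{Dn}, \qquad
\delta := \alpha^{1/(2ct)}, \qquad
g(S) := \IE\Big[\prod_{i \in S} X_i\Big] - c^{|S|}.
\]
As $e^{-Dn} \leq \alpha < 1/2$, we have $\theta \in (0, 1]$. Let the random
set $\cI$ contain each $i \in [n]$ independently with probability
$1 - (v/u)^\theta$. For every fixed $x \in [0, 1]^n$, we have
\[
L(x) := \prod_{i = 1}^n \big(u^\theta x_i + v^\theta (1 - x_i)\big)
= u^{\theta n}\,\IE\Big[\prod_{i \in \cI} x_i\Big].
\]
The first two steps of the chain, with $u^\theta$ and $v^\theta$ in place
of $u$ and $v$, give
$\IE[L(X_1, \dots, X_n)] > e^{\theta D n} \cdot 2\alpha = 2$. The concavity
of $y \mapsto y^\theta$ gives
$L(c, \dots, c) \leq (uc + v(1 - c))^{\theta n} = 1$. Subtracting, we get
\[
\IE[g(\cI)] > u^{-\theta n} = \alpha^{(\ln u)/D} \geq \delta,
\]
where the last step uses $\ln u \leq t/c$ and the standard estimate
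$D(c + t \,\|\, c) \geq 2t^2$ \citep[Theorem~1]{hoeffding1963}. Since
$g \leq 1$, it follows that $\IP(g(\cI) > \delta/2) \geq \delta/2$.

The algorithm draws $N := \lceil 2n/\delta \rceil$ independent copies of
$\cI$. It estimates $g$ on each of them by averaging over
$M := \lceil 16Nn/\delta^2 \rceil$ samples of $(X_1, \dots, X_n)$, and it
returns a set with the largest estimate. This takes time
$O(nNM) = O(n^4 \delta^{-4})$. The probability that no copy has
$g > \delta/2$ is at most $(1 - \delta/2)^N \leq e^{-n} \leq 1/n$. Given
the sets, each estimate has variance at most $1/(4M)$. By Chebyshev's
inequality and the union bound, the probability that some estimate errs by
$\delta/8$ or more is at most $16N/(M\delta^2) \leq 1/n$. If neither
failure occurs, the returned set $S$ has
$g(S) > \delta/2 - 2 \cdot \delta/8 = \delta/4$.
\end{proof}

\end{document}
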